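# The mutual information of a stochastic binary channel to all orders in $1/N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a perceptron with $N$ correlated Gaussian inputs, Gaussian couplings and $P=\alpha N$ stochastic binary outputs. We prove that its mutual information has an asymptotic expansion in integer powers of $1/N$, to every order, and we give the term of order one in closed form. The transfer function need not be continuous or monotone. The expansion holds for all $\alpha$ outside a closed set of measure zero, which is empty for the deterministic and hyperbolic tangent channels. Its leading term is the replica symmetric one. The small-$\alpha$ formula of Turiel, Korutcheva and Parga overestimates this term at every $\alpha>0$.

## 1. Introduction

The purpose of this paper is to find how much information $P$ binary stochastic units carry about $N$ correlated Gaussian inputs, with an error smaller than any prescribed power of $1/N$. The load $\alpha=P/N$ is of order one and need not be small.

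The mutual information (MI) of such channels was computed with the replica symmetric (RS) ansatz in [2, 3]. Turiel, Korutcheva and Parga [1] treated a general transfer function and proposed a second formula as exact for small $\alpha$. The two answers differ at order $\alpha^3$, and [1] argued for a phase transition at a load of order one. Barbier, Krzakala, Macris, Miolane and Zdeborová [4] later proved the RS formula for independent inputs and couplings, which decides the uncorrelated case in its favour. Some structured couplings are treated in [5], and the spherical perceptron with unplanted patterns in [6]. All these results leave an error $o(N)$.

Finer results are known for other models. The closest is that of El Alaoui, Krzakala and Jordan [7], who found the term of order one for the spiked Wigner model. Higher order expansions of the overlap are known for the Sherrington–Kirkpatrick model at high temperature [8]. Du, Gong, Huang and Li [9] resolve the free energy of symmetric perceptrons to order one in a regime where the overlap vanishes. Finite-size effects in the Bayesian perceptron were studied numerically in [10]. To our knowledge, even the term of order one had not been established for the present channel.

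We obtain all the terms. The proof uses the cavity interpolation of Talagrand [11] and the replica modes of de Almeida and Thouless [12]. As in [7], it follows a path along which the overlap is constant, and the recursion is modelled on the loop equations of random matrix theory [13]. Three further steps are needed here:

- concentration of the overlap with overwhelming probability, without convexity;
- a cavity expansion that tolerates a discontinuous transfer function;
- a proof that stability of one replica mode makes all the cavity equations invertible.

Section 2 sets up the model. Sections 3 and 4 treat the equivocation and the output entropy, and Section 4 states the theorem. Section 5 specializes it to the deterministic channel. Sections 6 and 7 return to the formula and the transition proposed in [1], and Section 8 concludes. The longer proofs are in the Appendices.

## 2. The model

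The input $\xi\in\mathbb R^N$ is a centred Gaussian vector with covariance $\mathbf C$. The $P$ rows of $\mathbf J$ are independent centred Gaussian vectors with covariance $\mathbf\Gamma$. Both covariances are invertible. Given $h=\mathbf J\xi$, the outputs $v_i=\pm1$ are independent with probabilities $f(v_ih_i)$, where $0\le f\le1$ and $f(h)+f(-h)=1$. In nats, the MI averaged over the couplings is
$$I=I_1-I_2,\qquad I_1=H(v\mid\mathbf J),\qquad I_2=H(v\mid\xi,\mathbf J).$$

Put $\bar M=\operatorname{Tr}(\mathbf{\Gamma C})$ and $G=N\mathbf\Gamma^{1/2}\mathbf C\mathbf\Gamma^{1/2}/\bar M$, and absorb $\sqrt{\bar M}$ into $f$. Then
$$h_i=g_i\cdot x,\qquad x\sim\mathcal N(0,G/N),\qquad g_i\sim\mathcal N(0,\mathrm{Id}),\qquad\tau(G)=1,$$
where $\tau=N^{-1}\operatorname{Tr}$. We fix $f$ and $K$ and make two assumptions.

1. $\|G\|\le K$. The spectral law $\mu$ of $G$ then lies in the weakly compact set of probability laws on $[0,K]$ with mean one.
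2. $f$ has bounded variation, and $k=\int y\,e^{-y^2/2}f(y)\,dy\ne0$.

Every nonconstant monotone $f$ satisfies the second assumption. Flipping the outputs if necessary, we take $k>0$. Throughout, $z$ and $w$ are standard Gaussian variables, $\mathrm{He}_j$ are the Hermite polynomials, and $S$ is the binary entropy.

## 3. The equivocation term $I_2$

Let $\mathcal E(\rho)=\mathbb E\,S(f(\sqrt\rho\,z))$, so that $I_2=P\,\mathbb E\,\mathcal E(|x|^2)$. The function $\mathcal E$ is bounded and smooth on $(0,\infty)$. The $j$-th cumulant of $|x|^2$ is $2^{j-1}(j-1)!\,\tau(G^j)N^{1-j}$. Taylor's formula at $\rho=1$ therefore expands $I_2$ to every order in $1/N$. The first terms are
$$I_2=N\alpha\,\mathcal E(1)+\alpha\,\tau(G^2)\,\mathcal E''(1)+O(N^{-1}),\qquad\mathcal E''(1)=\tfrac14\mathbb E\,[\mathrm{He}_4(z)S(f(z))].\tag{1}$$

## 4. Calculation of $I_1$

### 4.1 The replica symmetric term

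For $0\le q<1$, take $\omega\sim\mathcal N(0,q)$ and draw $v=\pm1$ with probability
$$Z=Z_v(\omega)=\mathbb E_wf\big(v(\omega+\sqrt{1-q}\,w)\big).$$
Write $\mathbf E$ for the average over $(\omega,v)$. Set $M_j=\partial_\omega^jZ/Z$ and $[j_1j_2\cdots]=\mathbf E\,M_{j_1}M_{j_2}\cdots$. Define
$$\Theta(q)=\mathbf E\ln(2Z),\qquad\sigma=[11]=2\Theta',\qquad\kappa=\mathbf E(M_2-M_1^2)^2=2\Theta''.$$
In particular $\Theta$ is convex and $\sigma_0:=\sigma(0)=2k^2/\pi$.

For $s\ge0$ put
$$D=G(1+sG)^{-1},\qquad\bar D=G-D,\qquad\psi(s)=\tfrac s2-\tfrac12\tau\ln(1+sG),\qquad q(s)=2\psi'(s)=\tau(\bar D),$$
and let $\tau_0=\tau(G^2)$, $\tau_1=\tau(D^2)$, $\tau_2=\tau(D\bar D)$. The RS potential is
$$\Phi_{\alpha,r}(s)=\alpha\Theta(q(s))+\psi(s)-\tfrac12(s-r)q(s),\qquad\varphi(\alpha,r)=\max_{s\ge0}\Phi_{\alpha,r}(s).\tag{2}$$
The parameter $r\ge0$ is auxiliary, and the channel of Section 2 corresponds to $r=0$. We have $\Phi\to-\infty$ as $s\to\infty$, and $\Phi'=\frac12\tau_1(r+\alpha\sigma-s)$. At a critical point,
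$$s=r+\alpha\sigma,\qquad\Phi''=-\tfrac12\tau_1(1-\lambda),\qquad\lambda:=\alpha\tau_1\kappa.\tag{3}$$

**Proposition 1.** *There is $\delta>0$ such that $I_1=N[\alpha\ln2-\varphi(\alpha,0)]+O(N^{1-\delta})$, uniformly in $\mu$ and in bounded $\alpha$.*

This is the RS expression of [1]. For $G=\mathrm{Id}$ the limit is contained in [4]. Appendix B proves the quantitative form that we need.

### 4.2 The complete expansion

For $\alpha+r>0$, call $(\alpha,r,\mu)$ *regular* if $\Phi_{\alpha,r}$ has a unique maximizer $s$ and $\lambda<1$ there. This maximizer is positive, because $\Phi'(0)>0$. By the implicit function theorem, regular points form a relatively open set. On it $s$ is smooth in $(\alpha,r)$, with derivatives jointly continuous in $(\alpha,r,\mu)$. A pair $(\alpha,\mu)$ is regular if $(\alpha,0,\mu)$ is.

Evaluate the following quantities at the maximizer:
$$\kappa_1=[22]-3[112]+2[1111],\qquad\kappa_2=[13]-[112],$$
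$$\kappa_3=[13]-\tfrac12[112],\qquad\kappa_4=2[112]-\tfrac32[1111]-\tfrac12\sigma^2,$$
$$\Delta=1-\alpha\Big((\tau_1-\tau_2)\kappa_1-2\tau_2\kappa_2-\tfrac12(\tau_1+2\tau_2)[22]\Big)+\tfrac12\alpha^2\tau_1(\tau_1+\tau_2)\big(\kappa_2^2-\kappa_1[22]\big).$$

**Theorem.** *There are functions $i^{(l)}(\alpha,\mu)$, $l\ge0$, continuous on the regular pairs and infinitely differentiable in $\alpha$, such that for every $L$*
$$I=\sum_{l=0}^LN^{1-l}\,i^{(l)}(\alpha,\mu)+O(N^{-L}),\tag{4}$$
*uniformly for $(\alpha,\mu)$ in any compact set of regular pairs. At regular pairs $\Delta>0$. The first two coefficients are $i^{(0)}=\alpha\ln2-\varphi(\alpha,0)-\alpha\mathcal E(1)$ and*
$$\begin{aligned}i^{(1)}={}&\tfrac12\ln\Delta-\tfrac14\ln(1-\lambda)-\frac{\alpha\big((\tau_0-\tau_1)(\kappa+2\kappa_3)+\tau_1\kappa_4+\alpha\tau_0\tau_1\kappa_3^2\big)}{2(1-\lambda)}\\&-\frac{\alpha\tau_0}4\big([22]+\mathbf E[M_4\ln Z]\big)-\alpha\tau_0\,\mathcal E''(1).\end{aligned}\tag{5}$$

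Here $\alpha=P/N$ and $\mu$ are the values at the given $N$, so no limiting spectrum is assumed. Each higher coefficient is produced by a finite recursion. The proof occupies Appendices A–G. Section 7 shows that almost every $\alpha$ is regular.

## 5. Analysis of the solution

Let $f$ be the step function and $G=\mathrm{Id}$, and put $\epsilon=1-q$. Then $\tau_0=1$, $\tau_1=\epsilon^2$, $\tau_2=q\epsilon$, $\alpha\sigma=q/\epsilon$ and $M_2=-\omega M_1/\epsilon$. The identities (9) of Appendix A become
$$[22]=q^2\kappa_1+q\sigma,\qquad\kappa_2=-[22]/q,\qquad2[1111]=(2+1/q)[112].$$
Together with $\lambda=\alpha\epsilon^2\kappa$, they give
$$\alpha\epsilon^3[22]=q^2(1-2q+2\lambda),\qquad\alpha\epsilon^3[112]=2q\big((1+q)\lambda-q^2\big),\qquad\Delta=1-2\lambda.$$

If the field has total variance $\rho$, then $\mathbf E\ln Z$ depends only on $q/\rho$. Two derivatives in $\rho$ give $[22]+\mathbf E[M_4\ln Z]=4q\sigma+2q^2\kappa$. Hence (5) reduces to
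$$i^{(1)}=\tfrac12\ln(1-2\lambda)-\tfrac14\ln(1-\lambda)+\frac1{4(1-\lambda)}\Big(3\lambda+\frac{q^2}\alpha-\frac{q^2(1-2\lambda)}{1-q}\Big).\tag{6}$$
With $\sigma_0=2/\pi$, its expansion at small load is
$$i^{(1)}=\tfrac14\sigma_0^2\,\alpha+\big(\tfrac58\sigma_0^4-\tfrac12\sigma_0^3-\tfrac14\sigma_0^2\big)\alpha^2+O(\alpha^3).$$

There is an independent formal check, which is not used in the proof. Write $I=P\ln2-\binom P2d_2-\binom P3d_3-\cdots$. Two outputs whose weight vectors meet at angle $\vartheta$ have correlation $\sigma_0\arcsin(\cos\vartheta)$. This gives
$$d_2=\frac{\sigma_0^2}{2N}+\frac{2\sigma_0^2+\sigma_0^4}{4N^2}+\cdots,\qquad d_3=\frac{3\sigma_0^4-2\sigma_0^3}{2N^2}+\cdots,$$
and these values reproduce both coefficients above.

## 6. Comparison with the small-$\alpha$ formula

In our notation, the formula proposed as exact in [1] is $I_1/N=\alpha\ln2-\psi(\alpha\sigma_0)$. Split the potential as
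$$\Phi_{\alpha,0}(s)=\Big[\psi(s)+\tfrac12(\alpha\sigma_0-s)q(s)\Big]+\alpha\Big[\Theta(q(s))-\tfrac12\sigma_0q(s)\Big].$$
The first bracket has maximum $\psi(\alpha\sigma_0)$, attained at $s=\alpha\sigma_0$. That formula therefore amounts to replacing $\Theta$ by its tangent at $0$.

The second bracket is positive for $s>0$, because $\Theta$ is convex and $\Theta''(0)=\sigma_0^2/2$. By Proposition 1, the formula of [1] is strictly too large for every $\alpha>0$. The true maximizer is $\alpha\sigma_0+O(\alpha^2)$ as $\alpha\to0$. Evaluating the second bracket there and at $\alpha\sigma_0$ bounds the excess from both sides:
$$\varphi(\alpha,0)-\psi(\alpha\sigma_0)=\frac{4k^8\tau_0^2}{\pi^4}\,\alpha^3+O(\alpha^4).$$
This agrees with the discrepancy $4\alpha^3/\pi^4$ observed in [1] for $k=\tau_0=1$.

## 7. Discussion of the phase transition

**Proposition 2.** *(a) For each $\mu$, the non-regular $\alpha>0$ form a closed set of measure zero. (b) If $f$ is log-concave, every pair is regular. (c) For $G=\mathrm{Id}$ there is a monotone $f$ for which $\varphi(\cdot,0)$ is not everywhere differentiable.*

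*Proof.* (a) Two distinct maximizers have distinct values of $\Theta$, so they produce a corner of the convex function $\varphi(\cdot,0)$. There are countably many corners. A maximizer with $\lambda=1$ makes $\alpha$ a critical value of the smooth map $s\mapsto s/\sigma(q(s))$. These values form a null set by Sard's theorem.

(b) By Prékopa's theorem $Z$ is log-concave. With (8) this gives $0\le M_1^2-M_2\le1/(1-q)$, so $\kappa\le\sigma/(1-q)$. At any critical point, (10) now gives $\lambda\le s\tau_1/(1-q)\le q<1$. All critical points are thus strict local maxima, and there can be only one.

(c) Let $f=\frac12$ on $[-h,h]$, and let $f$ be the step function elsewhere. A Gaussian integral gives $\sigma(\frac12)\ge4\,\mathbb E(\partial_\omega Z)^2\ge c\,e^{-2h^2/3}$. Let $h_1,h_2$ be standard Gaussians with correlation $\frac14$. By convexity,
$$\sigma(\tfrac18)\le16\,\Theta(\tfrac14)\le16\,\mathbb P(|h_1|,|h_2|>h)\le64\,e^{-4h^2/5}.$$
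For large $h$, the map $s\mapsto s/\sigma(q(s))$ is therefore not increasing. If the maximizer were always unique, it would be a continuous inverse of this map running from $0$ to $\infty$, which is impossible. So some $\alpha$ has two maximizers. ∎

The step function and the hyperbolic tangent transfer function are log-concave. For these channels (4) holds at every $\alpha>0$ with smooth coefficients, and the transition proposed in [1] does not occur.

## 8. Conclusions

The MI of the stochastic binary channel, previously known up to $o(N)$, is given by (4) up to any power of $1/N$. The RS formula is the first term and (5) is the second. The series is asymptotic, and we do not claim that it converges. At non-regular loads we prove only Proposition 1. We have not treated $k=0$.

# Appendices

Constants $C$ may depend on $f$, $K$, the compact set of parameters and the orders of the expansions. "W.o.p." (with overwhelming probability) means with probability $1-O(N^{-A})$ for every $A$.

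## A. Preliminaries

**The scalar channel.** We have
$$M_j=(1-q)^{-j/2}\,\mathbf E[\mathrm{He}_j(w)\mid\omega,v].\tag{7}$$
By Jensen's inequality, all moments of $M_j$ are bounded when $q$ stays away from $1$. Also
$$[j]=0\quad(j\ge1),\qquad M_2-M_1^2\ge-1/(1-q).\tag{8}$$
The equation $(\partial_q+\frac12\partial_\omega^2)Z=0$ gives $\Theta'=\sigma/2$ and $\sigma'=\kappa$. By induction it shows that all our scalar averages are smooth on $[0,1)$.

Gaussian integration by parts reads $\mathbf E[\omega Y/q]=\mathbf E[\partial_\omega Y+M_1Y]$, and $\partial_\omega M_j=M_{j+1}-M_1M_j$. For $\tilde M=\omega M_1/q-M_2$ we obtain
$$\mathbf E\tilde M^2=\kappa_1+\sigma/q,\qquad\mathbf E\tilde MM_2=\kappa_2,\qquad\mathbf E\tilde MM_1^2=2([112]-[1111]).\tag{9}$$

Under the probability $y\,\mu(dy)$, the variable $Y=1/(1+sy)$ has mean $1-q$, and $Y(1-Y)$ has mean $s\tau_1$. Using Jensen's inequality and $\bar D=sGD$,
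$$s\tau_1\le q(1-q),\qquad\tau_1+\tau_2=q/s.\tag{10}$$

**Smoothing.** Put $f^\eta(h)=\eta+(1-2\eta)\,\mathbb Ef(h+\eta w)$. Bounded variation gives $\mathbb E|f^\eta-f|(\rho z)\le C\eta$ for $\rho\ge\frac12$, and $\mathbb P(|x|<\frac12)\le e^{-cN}$. The outputs of $f$ and $f^\eta$ can thus be coupled so that each differs with probability at most $C\eta+e^{-cN}$. For $\eta$ a negative power of $N$, output entropies then change by $O(N\sqrt\eta)$, and $\Theta$ changes by $O(\sqrt\eta)$ uniformly in $q$.

For $q$ away from $1$, the averages $[j_1j_2\cdots]$ and $\mathbf E[M_j\ln Z]$ also change by $O(\sqrt\eta)$. Indeed, adding $\eta^2$ to the variance of the noise costs $O(\eta^2)$, by (7). The replacement of $Z$ by $\eta+(1-2\eta)Z$ is handled by Cauchy–Schwarz and $\mathbf E[1/Z]=2$.

**Side information.** Let the data $\mathcal D$ consist of $(g_i,v_i)_{i\le p}$ and $y_r=rNx+\sqrt N\,W_r$, where $W$ is a Brownian motion in $\mathbb R^N$. Define
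$$\mathcal Z_{p,r}=\mathbb E_{x'}\,e^{y_r\cdot x'-rN|x'|^2/2}\prod_{i\le p}2f(v_ig_i\cdot x'),\qquad F_p(r)=\mathbb E\ln\mathcal Z_{p,r}.$$
Then $F_0=N\psi$ and $I_1=P\ln2-F_P(0)$.

The posterior average is $\langle\cdot\rangle$, with mean $\bar x$ and covariance $\Sigma$. Replicas $x^1,x^2,\dots$ are independent posterior samples, and $\nu=\nu_{p,r}=\mathbb E\langle\cdot\rangle$. By Bayes' rule the true input is distributed as one more replica. With $\bar q_p(r)=\mathbb E|\bar x|^2\in[0,1]$, the standard Gaussian channel identities [14] are
$$F_p'=\tfrac N2\bar q_p,\qquad\bar q_p'=N\,\mathbb E\operatorname{Tr}\Sigma^2,\qquad d\ln\mathcal Z=\tfrac N2(2\bar x\cdot x-|\bar x|^2)\,dr+\sqrt N\,\bar x\cdot dW.\tag{11}$$

For any probability $\pi$ with mean $\bar x_\pi$, take $x\sim\pi$ and $y=tNx+\sqrt N\,W_t$. Then
$$\mathbb E\ln\int e^{y\cdot x'-tN|x'|^2/2}\,\pi(dx')\ge\tfrac12tN|\bar x_\pi|^2.\tag{12}$$
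This holds because the left side is the relative entropy of $y$ with respect to $\mathcal N(0,tN\,\mathrm{Id})$.

**Replica sums.** Suppose an expression contains fixed replica labels in $\{1,\dots,n\}$ and further labels summed from $1$ to $m\ge n$. By exchangeability its expectation is a polynomial in $m$. The symbol $\sum^*$ denotes the value of this polynomial at $m=1$. For one index,
$$\sum\nolimits_c^*Y_c=\sum_{c\le n}Y_c+(1-n)Y_{n+1}.$$
These sums can be interchanged like ordinary ones.

**Adding one output.** Use the channel $f^\eta$ with $\eta>0$, and fix $q\in[0,1]$. Take a new vector $g$ and an independent $\omega\sim\mathcal N(0,q)$. Set
$$h^a=\sqrt t\,g\cdot x^a+\sqrt{1-t}\,\omega,\qquad Z_t(h)=\mathbb E_wf^\eta\big(v(h+\sqrt{(1-t)(1-q)}\,w)\big).$$
For a function $X$ of $n$ replicas and commuting symbols $u_a$, define by linear extension
$$\nu^t\Big[X\prod_au_a^{j_a}\Big]=\mathbb E\sum_v\Big\langle X\prod_{a\le n}Z_t^{(j_a)}(h^a)\Big\rangle\langle Z_t\rangle^{1-n}.$$
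Thus $u_a^j$ stands for $Z_t^{(j)}(h^a)/Z_t(h^a)$, and $\nu^1=\nu_{p+1,r}$. At $t=0$ the average factorizes into $\nu_{p,r}[X]$ and $\mathbf E\prod u_a^{j_a}:=\mathbf E\prod M_{j_a}$, computed for $f^\eta$.

Put
$$R_{ab}=x^a\cdot x^b-q-(1-q)\delta_{ab},\qquad\mathcal R_m=\tfrac12\sum_{c,d\le m}R_{cd}u_cu_d,$$
and write $\mathcal R$ for the starred version of $\mathcal R_m$. Gaussian integration by parts gives
$$\partial_t\,\nu^t[Y]=\nu^t[Y\mathcal R].\tag{13}$$
To see this, replace the exponent $1-n$ by $m-n$. Then (13), with $\mathcal R_m$, is the usual interpolation formula for $m$ replicas. The exponent enters only through the derivatives of the power, whose coefficients are polynomials in $m$.

The function $\Theta_t=\mathbb E\sum_v\langle Z_t\rangle\ln(2\langle Z_t\rangle)$ runs from $\Theta(q)$ to $F_{p+1}(r)-F_p(r)$. The same computation, with $\zeta\ln\zeta=\partial_m\zeta^m|_{m=1}$ and $\sum_vZ_t^{(2j)}=0$, gives for $j\ge1$
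$$\partial_t^j\Theta_t=\partial_m\nu^t[\mathcal R_m^j]\big|_{m=1}+2^{-j}\,\nu^t\big[R_{11}^ju_1^{2j}\ln\langle Z_t\rangle\big].\tag{14}$$
Here $\partial_m$ acts on the polynomial in $m$.

## B. Derivation of the RS term

The following lemma contains Proposition 1. Its last step is a discrete form of the adaptive interpolation and Hamilton–Jacobi arguments of [4, 15, 16].

**Lemma 1.** *There is $\delta\in(0,\frac12)$ with the following property. Use any channel $f^\eta$ with $0\le\eta\le1/N$, let $\alpha=P/N$ and $r$ be bounded, and let $\varphi$ be computed for $f$. Then $F_P(r)=N\varphi(\alpha,r)+O(N^{1-\delta})$, and w.o.p. $|\ln\mathcal Z_{P,r}-N\varphi(\alpha,r)|\le N^{1-\delta}$.*

*Proof.* **Step 1: reduction to a smooth channel.** Let $\theta$ be a small negative power of $N$. Couple the outputs $v$ of $f^\eta$ with the outputs $\tilde v$ of $f^\theta$. Their Hamming distance is at most $C\theta N$ w.o.p., and a Hamming ball of this radius has $B\le e^{C\sqrt\theta N}$ points.

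Let $\wp$ and $\tilde\wp$ be the two output laws given the couplings and $y_r$. Summing over the ball, as in blowing-up arguments [17], gives
$$\mathbb P\big(\wp(v)<e^{-u}\tilde\wp(\tilde v),\ \operatorname{dist}(v,\tilde v)\le C\theta N\big)\le Be^{-u}.$$
The same bound holds with the roles exchanged. Since $\mathcal Z_{P,r}=2^P\mathcal Z_{0,r}\,\wp(v)$, the two values of $\ln\mathcal Z$ differ by $O(\sqrt\theta N)$ w.o.p. By Appendix A, so do the two values of $F_P$ and of $N\varphi$.

From now on we use $f^\theta$, and $C_\theta$ denotes a bound of the form $C\theta^{-C}$. In particular $0\le\Theta'\le C_\theta$ on $[0,1]$. We allow the side information parameter to range up to some $r_*\le C_\theta$.

**Step 2: concentration.** Given $y_r$ alone, the input is Gaussian with a deterministic covariance and a mean $x_0$. Given $(x,x_0)$, the pairs $(g_i,v_i)$ are independent, and each of them affects $\ln\wp$ by at most $\ln(1/\theta)$.

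The conditional mean of $\ln\wp$ is $C_\theta N$-Lipschitz in $(x,x_0)$. For $x_0$ this follows from $|(\ln f^\theta)'|\le C_\theta$, and for $x$ it follows by coupling the outputs. The vector $(x,x_0)$ is Gaussian with covariance at most $2K/N$. Finally, $\ln\mathcal Z_{0,r}$ is a sum of $N$ independent affine functions of $\chi^2$ variables, with slopes at most $rK/2$. Bounded differences and Gaussian concentration give, for all $j$ and $p\le P$,
$$\|\ln\mathcal Z_{p,r}-F_p(r)\|_j\le C_jC_\theta\sqrt N.\tag{15}$$

**Step 3: the overlap, on average over $r$.** Apply (12) to the posterior and use (15):
$$\mathbb E\big(|\bar x|^2-\bar q_p(r)\big)_+\le\bar q_p(r+t)-\bar q_p(r)+C_\theta/(t\sqrt N).$$
Take $t=N^{-1/4}$ and integrate over $r$. We also have
$$\langle(x^1\cdot x^2-|\bar x|^2)^2\rangle=\operatorname{Tr}\Sigma^2+2\bar x\cdot\Sigma\bar x,$$
and $\int\mathbb E\operatorname{Tr}\Sigma^2\,dr\le1/N$ by (11). Cauchy–Schwarz now yields
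$$\int_0^{r_*}\nu\,|x^1\cdot x^2-\bar q_p(r)|\,dr\le C_\theta N^{-1/4}.$$
Use (14) with $j=1$ and $q=\bar q_p(r)$, and note that $\nu|R_{11}|\le CN^{-1/2}$. We obtain
$$F_{p+1}(r)-F_p(r)=\Theta(\bar q_p(r))+e_p(r),\qquad\int_0^{r_*}|e_p|\,dr\le C_\theta N^{-1/4}.\tag{16}$$

**Step 4: matching bounds.** Start from $r_P=r+u$, with $u$ uniform in $[0,N^{-1/8}]$.

For the upper bound, set $q_p=\bar q_p(r_{p+1})$ and $r_p=r_{p+1}+2\Theta'(q_p)/N$. Each map $u\mapsto r_p$ expands distances, so the average of $|e_p(r_{p+1})|$ is at most $C_\theta N^{-1/8}$. Put $q=q(r_0)$. Convexity of $F_p$ and then of $\Theta$ gives
$$F_{p+1}(r_{p+1})-F_p(r_p)\le\Theta(q_p)-q_p\Theta'(q_p)+e_p\le\Theta(q)-q\,\Theta'(q_p)+e_p.$$
Summing over $p$ yields $F_P(r_P)\le N\Phi_{\alpha,r_P}(r_0)+\sum_pe_p$.

For the lower bound, fix $s$, put $q=q(s)$, and take $r_p=r_{p+1}+2\Theta'(q)/N$. Convexity gives
$$F_{p+1}(r_{p+1})-F_p(r_p)\ge\Theta(q)-q\,\Theta'(q)-\Theta'(q)\big(\bar q_p(r_p)-\bar q_p(r_{p+1})\big)+e_p.$$
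The difference of the $\bar q_p$ has average at most $C_\theta N^{-7/8}$. Sum over $p$ and use $\psi(r_0)\ge\psi(s)+(r_0-s)q/2$. This gives $F_P(r_P)\ge N\Phi_{\alpha,r_P}(s)$ up to an average error $C_\theta N^{7/8}$.

Both $F_P/N$ and $\varphi$ are $\frac12$-Lipschitz in $r$. The total error is therefore $C_\theta N^{7/8}+C\sqrt\theta N$. Choose $\theta$ to be a small enough negative power of $N$, and use (15). ∎

## C. Concentration of the overlap

From here on, $(p/N,r,\mu)$ lies in a compact set of regular points, and $s$ and $q=q(s)$ refer to the maximizer for $f$ at that point. Points at distance $o(1)$ from this set lie in a slightly larger compact set of regular points.

**Lemma 2.** *For the channels of Lemma 1, $|x^1\cdot x^2-q|\le CN^{-\delta/4}$ w.o.p.*

*Proof.* Put $t=N^{-\delta/2}$. At regular points $\varphi$ is smooth, with $\partial_r\varphi=q/2$. By Lemma 1, w.o.p.,
$$\ln\mathcal Z_{p,r\pm t}-\ln\mathcal Z_{p,r}=\pm\tfrac12tN\,(q+O(t)),\tag{17}$$
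where the lower sign requires $r\ge t$.

**Step 1: no large set has a long barycentre.** Let $\Xi$ be the increment with the upper sign. Its second moment is polynomially bounded, so $\mathbb E(\Xi-\frac12tN(q+Ct))_+$ is smaller than every power of $N$. Fix $A$. With probability at least $1-N^{-A}$, the conditional expectation of this positive part given $\mathcal D$ is at most $N^{-A}$.

For such $\mathcal D$, let $\pi$ be the posterior conditioned on any set of posterior mass at least $N^{-A}$. Its density with respect to the posterior is at most $N^A$, so (12) gives
$$\tfrac12tN|\bar x_\pi|^2\le A\ln N+\tfrac12tN(q+Ct)+1.$$
For large $N$, after enlarging $C$,
$$|\bar x_\pi|^2\le q+Ct.\tag{18}$$

**Step 2: a good estimator.** We construct $\hat x$ from $\mathcal D$ and independent randomness such that, w.o.p.,
$$2\hat x\cdot x-|\hat x|^2\ge q-Ct.\tag{19}$$

Suppose first that $r\ge t$. Generate the path $(y_u)_{u\le r}$ from $y_r$ by a Brownian bridge, and let $\hat x=t^{-1}\int_{r-t}^r\bar x_u\,du$. The martingale term in (11) has $L^j$ norms $O(\sqrt N)$, and $\sqrt N$ is polynomially smaller than $t^2N$. So (19) follows from (17) and concavity in $\hat x$.

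If $r<t$, then $p/N$ is bounded below, and we simulate side information from the outputs. Take the last $n=\lceil2tN/\sigma_0\rceil$ of them and a new standard Gaussian vector $z'$. Put
$$T=n^{-1/2}\sum v_ig_i,\qquad Y=(T+z')/\sqrt2,\qquad e=x/|x|.$$
Given $x$, the component of $T$ orthogonal to $e$ is standard Gaussian and independent of $T\cdot e$.

The function $\rho\mapsto\mathbb E[z(2f(\rho z)-1)]$ is smooth on $(0,\infty)$ and equals $\sqrt{\sigma_0}$ at $\rho=1$. Replacing $f$ by $f^\eta$ changes it by $O(1/N)$ for $\rho\ge\frac12$. Since $\sqrt N(|x|-1)$ is subgaussian, the variable $d=T\cdot e-\sqrt{n\sigma_0}\,|x|$ satisfies
$$\mathbb P(d^2>A\ln N)\le CN^{-cA}+Ce^{-cN}.$$

Given $x$ and $d$, the density of $Y$ is at most $\sqrt2\,e^{d^2/2}$ times that of $\mathcal N(\sqrt{n\sigma_0/2}\,x,\mathrm{Id})$. The latter is the law of $y_{r'}/\sqrt{r'N}$ for $r'=n\sigma_0/(2N)\in[t,2t]$. Hence every event that holds w.o.p. in the model $(p-n,r')$ also holds w.o.p. when $\sqrt{r'N}\,Y$ replaces $y_{r'}$. The value of $q$ in that model differs from ours by $O(t)$, so the first case gives (19).

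**Step 3: conclusion.** With probability at least $1-2N^{-A}$, the bound (18) holds and the set of $x$ satisfying (19) has posterior mass at least $1-N^{-A}$. Condition the posterior on any subset of that set with mass at least $N^{-A}$. Its barycentre satisfies
$$|\bar x_\pi-\hat x|^2=|\bar x_\pi|^2-(2\hat x\cdot\bar x_\pi-|\hat x|^2)\le2Ct,\qquad q-Ct\le|\bar x_\pi|^2\le q+Ct.$$
It follows that $|\hat x|^2=q+O(\sqrt t)$. Taking intersections with half-spaces, it also follows that for each unit vector $e$ the event $|e\cdot(x-\hat x)|>\sqrt{2Ct}$ has posterior mass at most $3N^{-A}$. Apply this to the first two terms of
$$x^1\cdot x^2=(x^1-\hat x)\cdot x^2+\hat x\cdot(x^2-\hat x)+|\hat x|^2,$$
using $|x^2|\le2$ w.o.p. Since $A$ is arbitrary, the lemma follows. ∎

## D. The cavity equations

We now use $f^\eta$ with $\eta=N^{-A}$, where $A\ge1$ will be chosen large. The sign $\simeq$ means equality up to $O(\sqrt\eta)$. By Appendix A, scalar averages may be computed with $f$ at this precision.

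Let $\Omega_{ab}=D\delta_{ab}+\bar D$. For $B=G^iD^j$, or a linear combination of such matrices, define
$$R^B_{ab}=x^a\cdot Bx^b-\tau(B\Omega_{ab}).$$
For $B=\mathrm{Id}$ this is $R_{ab}$. Below, $X$ is a polynomial in these variables. Each replica has the law of $x$, so all moments of $X$ are bounded.

**Lemma 3.** *Let $U$ be a monomial in the $u_a$. For $L$ large enough,*
$$\nu_{p+1}[XU]\simeq\sum_{j<L}\frac1{j!}\,\nu_p\big[X\,\mathbf E(U\mathcal R^j)\big],\tag{20}$$
$$F_{p+1}-F_p\simeq\Theta(q)+\sum_{1\le j<L}\frac1{j!}\Big(\partial_m\nu_p[\mathbf E\mathcal R_m^j]\big|_{m=1}+2^{-j}\,\mathbf E[M_{2j}\ln Z]\,\nu_p[R_{11}^j]\Big).\tag{21}$$

*Proof.* These are Taylor's formulas at $t=0$ for (13) and (14), so it remains to bound the remainders.

Since $Z_t\ge\eta$, an event involving two replicas has $\nu^t$-probability at most $2/\eta$ times its $\nu_p$-probability. By Lemma 2, every $L^j(\nu^t)$ norm of $R_{ab}$ is therefore $O(N^{-\delta/4})$.

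Next, $Z_t$ is a transfer function smoothed by a Gaussian of variance $\epsilon_t^2=\eta^2+(1-t)(1-q)$. Under $\nu^t$, given the field $h^a$ of a single replica, $v$ has probability $Z_t(h^a)$. As in (7), every norm of $u_a^j$ is $O(\epsilon_t^{-j})$.

If $U$ has degree $\ell$, Hölder's inequality bounds the remainder in (20) by
$$CN^{-\delta L/4}\int_0^1(1-t)^{L-1}\epsilon_t^{-2L-\ell}\,dt\le CN^{-\delta L/4}\,\eta^{-2-\ell}.$$
The power of $\eta$ does not depend on $L$, so the remainder is $O(\sqrt\eta)$ for large $L$. The same holds for (21), with an extra factor $\ln(1/\eta)$. ∎

Define two operators on symmetric arrays:
$$(\mathcal KY)_{ab}=\tfrac12\sum_{c,d}\big(\mathbf E[u_au_bu_cu_d]-\mathbf E[u_au_b]\,\mathbf E[u_cu_d]\big)Y_{cd},\qquad(\mathcal T_BY)_{ab}=\sum_{c,d}\tau(B\Omega_{ac}\Omega_{db})Y_{cd}.$$
Write $\mathcal T=\mathcal T_{\mathrm{Id}}$. The sums are starred unless a general $m$ is specified. The symbol $\mathcal O_2$ denotes a polynomial whose monomials all have degree at least two and contain at least one plain overlap $R_{cd}$. Each such polynomial below is a truncation of a fixed formal series.

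Take (20) with $U=1$, and solve it iteratively for $\nu_{p-1}$ in terms of $\nu_p$. The iteration can be stopped at high degree, by Lemma 2. Substituting in (20) with $U=u_au_b$ gives
$$\nu_p[Xu_au_b]\simeq\nu_p\Big[X\big(\sigma1_{a\ne b}+(\mathcal KR)_{ab}+\mathcal O_2\big)\Big].\tag{22}$$
Here we may centre at the $q$ of the point $(p/N,r)$, since that of $((p-1)/N,r)$ differs by $O(1/N)$.

Now write $\nu=\nu_{p,r}$ and $\alpha=p/N$. Let $V$ be a polynomial vector field in $n$ replicas. Express $\nu$ as an integral over the prior replicas and the data, with weight $\mathcal Z^{1-n}$ times the $n$ likelihoods. Integration by parts in $x^d$ produces the terms $V\cdot(y_r-rNx^d)$ and $p\,(V\cdot g_p)u_d$. Integrating these by parts in $y_r$ and $g_p$ gives the exact identity
$$\nu[V\cdot G^{-1}x^d]=\frac1N\nu[\operatorname{div}_dV]+\sum\nolimits_c^*\nu\big[(r1_{c\ne d}+\alpha u_cu_d)\,V\cdot x^c\big].$$

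Insert (22) and use $r+\alpha\sigma=s$. Then take $V=X\,B\Omega_{ad}x^b$ and apply $\sum_d^*$. Since $D(G^{-1}+s)=\mathrm{Id}$, $\bar D=sGD$ and $\sum^*1=1$, we have
$$\sum\nolimits_d^*\Omega_{ad}\Big(G^{-1}x^d-s\sum\nolimits^*_{c\ne d}x^c\Big)=x^a.$$
The divergence contributes $\tau(B\Omega_{ab})X$ and a gradient of $X$. The result is
$$\nu[R^B_{ab}X]\simeq\alpha\,\nu[(\mathcal T_B\mathcal KR)_{ab}X]+\frac1N\sum_d\nu[(B\Omega_{ad}x^b)\cdot\nabla_dX]+\nu[X\mathcal O_2].\tag{23}$$
The terms with $\mathcal K$ and $\mathcal O_2$ are absent when $p=0$.

## E. Stability of the cavity equations

Let $\mathcal V_n$ be the finite-dimensional space of symmetric arrays invariant under permutations of the labels larger than $n$.

**Lemma 4.** *At a regular point, $\Delta>0$ and $1-\alpha\mathcal{TK}$ is invertible on every $\mathcal V_n$.*

*Proof.* With $\mathbf 1$ the all-ones array,
$$\mathcal TY=\tau_1Y+\tau_2(\mathbf 1Y+Y\mathbf 1)+\tau(\bar D^2)\,\mathbf 1Y\mathbf 1.$$
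Let $\mathcal V^1$ be spanned by the arrays that single out at most one label $a\le n$. Both operators preserve the flag $\mathcal V_0\subset\mathcal V^1\subset\mathcal V_n$, so we examine three blocks.

*On $\mathcal V_n/\mathcal V^1$*, the operators are the scalars $\tau_1$ and $[22]-2[112]+[1111]=\kappa$, for every $m$. This block is $1-\lambda$.

*On $\mathcal V_0$*, use the off-diagonal and diagonal entries as coordinates. For general $m$, put $\varepsilon=m-1$ and $e=2\tau_2+m\tau(\bar D^2)=\tau_0-\tau_1+O(\varepsilon)$. Counting labels gives
$$\mathcal T=\begin{pmatrix}\tau_1+\varepsilon e&e\\\varepsilon e&\tau_1+e\end{pmatrix},\qquad\mathcal K=\begin{pmatrix}\kappa+\varepsilon\kappa_4+O(\varepsilon^2)&\kappa_3+O(\varepsilon)\\\varepsilon\kappa_3+O(\varepsilon^2)&\frac\varepsilon2[22]\end{pmatrix}.\tag{24}$$
At $m=1$ the determinant of $1-\alpha\mathcal{TK}$ is $1-\lambda$.

*On $\mathcal V^1/\mathcal V_0$* there are $n$ identical blocks. For label $1$, use the coordinates $(Y_{12}-Y_{23},\,Y_{11}-Y_{22})$. At $m=1$,
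$$\mathcal T=\begin{pmatrix}\tau_1-\tau_2&\tau_2\\-2\tau_2&\tau_1+2\tau_2\end{pmatrix},\qquad\mathcal K=\begin{pmatrix}\kappa_1&\kappa_2/2\\-\kappa_2&-[22]/2\end{pmatrix},$$
and $\det(1-\alpha\mathcal{TK})=\Delta$. It remains to show that $\Delta>0$.

Put $\beta=\det\mathcal T=\tau_1(\tau_1+\tau_2)>0$. Then $\Delta=-2\beta\det\Lambda$, where
$$\Lambda=\begin{pmatrix}-1&0\\0&\frac12\end{pmatrix}(\mathcal T^{-1}-\alpha\mathcal K)=\frac1\beta\begin{pmatrix}-\tau_1-2\tau_2&\tau_2\\\tau_2&\frac{\tau_1-\tau_2}2\end{pmatrix}+\alpha\begin{pmatrix}\kappa_1&\kappa_2/2\\\kappa_2/2&[22]/4\end{pmatrix}.$$
We show that the symmetric matrix $\Lambda$ has eigenvalues of both signs.

By (8), $\kappa_1=\kappa-\mathbf E[M_1^2(M_2-M_1^2)]\le\kappa+\sigma/(1-q)$. By (10), $\tau_2/\beta=1/\tau_1-s/q\ge s/(1-q)$. Since $\alpha\sigma\le s$,
$$\Lambda_{11}=-\frac1{\tau_1}-\frac{\tau_2}\beta+\alpha\kappa_1\le-\frac{1-\lambda}{\tau_1}<0.$$

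By (9), the last matrix in $\Lambda$ is the Gram matrix of $(\tilde M,M_2/2)$ minus $\operatorname{diag}(\sigma/q,0)$. Also $\alpha\sigma/q\le s/q=\tau_1/\beta$. Therefore, as quadratic forms,
$$\Lambda\ge\frac1\beta\begin{pmatrix}-2(\tau_1+\tau_2)&\tau_2\\\tau_2&\frac{\tau_1-\tau_2}2\end{pmatrix}.$$
The right side has determinant $-\tau_1^2/\beta^2<0$, so it has a positive eigenvalue, and so does $\Lambda$. Thus $\det\Lambda<0$ and $\Delta>0$. ∎

## F. Derivation of the expansion

Call a function on the regular points *admissible* if it is smooth in $(\alpha,r)$, with all derivatives jointly continuous in $(\alpha,r,\mu)$. The coefficients in (21) and (23) are admissible. By Lemma 4, so are the entries of $(1-\alpha\mathcal{TK})^{-1}$.

**Lemma 5.** *For every monomial $X$ of degree $d$ there are admissible functions $X_l$ such that, for every $L$ and all large enough $A$,*
$$\nu[X]=\sum_{d/2\le l<L}N^{-l}X_l+O(N^{-L}).$$

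*Proof.* First take $(R^B_{ab})^{2j-1}$ as the test polynomial in (23), and put $\rho=\|R^B_{ab}\|_{2j}$. Lemma 2 and Hölder's inequality give
$$\rho^{2j}\le C\big(N^{-\delta/4}\rho^{2j-1}+N^{-1}\rho^{2j-2}+\sqrt\eta\big).$$
Hence $\rho^{2j}\le C(N^{-j\delta/2}+\sqrt\eta)$. A monomial of degree $d$ therefore has expectation $O(N^{-\delta d/4}+\eta^{1/4})$.

Give the term $N^{-l}\nu[\text{monomial of degree }d]$ the weight $2l+d$. Let $Y$ be a monomial of degree $d-1$ in $n$ replicas. The array $\nu[R_{ab}Y]$ belongs to $\mathcal V_n$, so Lemma 4 solves (23) for it. Substituting back in (23) determines $\nu[R^B_{ab}Y]$ for every $B$.

In this way the expectation of any monomial of degree $d\ge1$ is, up to $O(\sqrt\eta)$, an admissible combination of terms of three kinds:

- $N^{-1}$ times an expectation of degree $d-2$;
- $N^{-1}$ times an expectation of degree $d-1$;
- an expectation of degree larger than $d$.

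Each new term has either a larger weight, or the same weight and a smaller degree. Iterate with a fixed rule for choosing the factor to be eliminated. After finitely many steps, every term has degree zero or weight at least $4L/\delta$. Terms of the second type are $O(N^{-L})$ for large $A$. Terms of the first type are admissible multiples of $N^{-l}$ with $2l\ge d$. Their coefficients for $l<L$ do not depend on the truncations. ∎

*Proof of (4).* Let $(\alpha,\mu)$ be regular, with maximizer $s=\alpha\sigma$ and overlap $q$. The potential is affine in $(\alpha,r)$, so
$$\Phi_{t\alpha,(1-t)s}=t\,\Phi_{\alpha,0}+(1-t)\,\Phi_{0,s}.$$
Both functions on the right have the unique maximizer $s$. The whole segment $(t\alpha,(1-t)s)$, $0\le t\le1$, is therefore regular, with the same $s$ and $q$ and with $\lambda$ replaced by $t\lambda$. As $(\alpha,\mu)$ ranges over a compact set, these segments form a compact set.

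Put $r_p=(P-p)\sigma/N$. By (11),
$$F_P(0)=N\psi(s)+\sum_{p<P}\Big(F_{p+1}(r_{p+1})-F_p(r_{p+1})-\frac N2\int_{r_{p+1}}^{r_p}\bar q_p(r)\,dr\Big).\tag{25}$$
All the points involved are within $O(1/N)$ of the segment. Apply (21), the identity $\bar q_p=q+\nu[R_{12}]$ at each point, and Lemma 5. Then expand the admissible coefficients about $(p/N,r_p)$ by Taylor's formula. The $p$-th summand becomes
$$\sum_{l\le L}N^{-l}\,b_l(p/N)+O(N^{-L-1}).$$
The $b_l$ are smooth on $[0,\alpha]$, and they depend smoothly on $\alpha$ and continuously on $\mu$. The first one is the constant $b_0=\Theta(q)-\sigma q/2$.

The Euler–Maclaurin formula now expands (25) to any order:
$$F_P(0)=N\varphi(\alpha,0)+\int_0^\alpha b_1(\alpha')\,d\alpha'+\cdots.$$
Returning from $f^\eta$ to $f$ costs $O(N\sqrt\eta)$, which is $O(N^{-L})$ for large $A$. Combining this with $I_1=P\ln2-F_P(0)$ and Section 3 proves (4). ∎

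## G. The term of order one

Centre the $p$-th summand of (25) at the point $(p/N,r_{p+1})$, whose overlap is $q'=q+O(1/N)$. By (11) and Lemma 5,
$$\frac N2\int_{r_{p+1}}^{r_p}\bar q_p\,dr=\frac\sigma2\big(q'+\nu[R_{12}]\big)+\frac{\sigma^2}4\,\mathbb E\operatorname{Tr}\Sigma^2+O(N^{-2}).$$
We have $\mathbb E\operatorname{Tr}\Sigma^2=\nu[R_{12}^2-2R_{12}R_{13}+R_{12}R_{34}]$. The second term on the right therefore equals $\frac12\partial_m\nu[(\mathbf E\mathcal R_m)^2]$ at $m=1$, up to $O(N^{-2})$.

Subtract this expression from (21). Monomials of degree three or more are $O(N^{-2})$. So are the differences $\Theta(q')-\sigma q'/2-b_0$ and $(\Theta'(q')-\sigma/2)\,\nu[R_{12}]$. Also $\nu[R_{11}]=0$, $\nu[R_{11}^2]=2\tau_0/N$, and
$$\mathbf E\mathcal R_m^2-(\mathbf E\mathcal R_m)^2=\tfrac12\operatorname{Tr}(R\,\mathcal KR).$$
What remains is
$$b_1=\tfrac N4\,\partial_m\nu[\operatorname{Tr}(R\,\mathcal KR)]\big|_{m=1}+\tfrac14\tau_0\,\mathbf E[M_4\ln Z]+O(1/N).\tag{26}$$

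Let $\alpha'=p/N$. Taking $X=R_{cd}$ in (23) gives $N\nu[R_{ab}R_{cd}]=2\Pi_{ab,cd}+O(1/N)$. Here $\Pi$ solves $(1-\alpha'\mathcal{TK})\Pi=\mathcal T$ at $m=1$, with $\mathcal T$ identified with its symmetrized kernel.

For general $m$ this is a finite linear system whose coefficients are polynomials in $m$. By Lemma 4 its solution $\Pi(m)$ is rational and has no pole at $m=1$. We may replace $\Pi(1)$ by $\Pi(m)$ under the derivative in (26). The extra term is a sum evaluated at $m=1$, so it involves only $\mathcal K_{11,11}=\frac12([4]-[2]^2)=0$.

For large integers $m$, the first term of (26) is thus built from the trace, over symmetric $m\times m$ matrices,
$$\operatorname{Tr}(\mathcal K\Pi(m))=-\partial_{\alpha'}\ln\det(1-\alpha'\mathcal{TK}).$$
The three blocks of Appendix E have multiplicities $1$, $m-1$ and $m(m-3)/2$. Let $\Delta_0(m)$ and $\Delta_1(m)$ be the determinants of the two $2\times2$ blocks. Then
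$$\ln\det(1-\alpha'\mathcal{TK})=\ln\Delta_0(m)+(m-1)\ln\Delta_1(m)+\tfrac12m(m-3)\ln(1-\alpha'\tau_1\kappa).$$
After differentiation in $\alpha'$, both sides of the trace identity are rational in $m$, so the identity holds near $m=1$.

The operators $\mathcal T$ and $\mathcal K$ are constant along the segment. Integrating (26) over $\alpha'\in[0,\alpha]$ gives
$$-\int_0^\alpha b_1\,d\alpha'=\frac{\Delta_0'(1)}{2(1-\lambda)}+\tfrac12\ln\Delta-\tfrac14\ln(1-\lambda)-\tfrac14\alpha\tau_0\,\mathbf E[M_4\ln Z].$$
Finally, insert (24) in $\Delta_0=1-\alpha\operatorname{tr}(\mathcal{TK})+\alpha^2\det\mathcal T\det\mathcal K$ to obtain
$$\Delta_0'(1)=-\alpha\big((\tau_0-\tau_1)(\kappa+2\kappa_3)+\tau_1\kappa_4+\alpha\tau_0\tau_1\kappa_3^2\big)-\tfrac12\alpha\tau_0[22](1-\lambda).$$
Subtracting the constant term of (1) gives (5) and completes the proof of the Theorem. ∎
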